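# The Bias of Fixed Grid Estimators of the Distribution of Random Coefficients in Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what fixed grid least squares and likelihood estimators converge to when the true distribution does not lie on the grid. We consider models that are analytic in $K$ bounded heterogeneous parameters and whose choice probabilities determine moments stably. One example is the random coefficients logit with at least three choices and bounded, continuously distributed explanatory variables. If the true distribution has an absolutely continuous component, the Wasserstein bias has exact order $1/M$, where $M$ is the degree at which nonnegative weights on the grid cease to reproduce the true moments. For a density bounded above and away from zero on a rectangular support, an evenly spread grid of $R$ points has bias of order $R^{-1/(2K)}$, the square root of the error from rounding to that grid. The number of positive weights then has order $\sqrt R$ when $K=1$, and also, up to logarithms, for randomly perturbed grids in any dimension. Adding one isolated atom, at almost any location, raises the bias to order $1/\log R$.

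Keywords: Random coefficients, mixtures, sieve bias, pseudo-true values, positive quadrature

## 1 Introduction

Many structural models allow parameters to differ across agents. The probability of outcome $j\in\{1,\dots,J\}$ at explanatory variables $x$ is then

$$P_j(x,F)=\int g_j(x,\beta)\,dF(\beta), \tag{1}$$

where the model $g$ is known and the distribution $F$ of $\beta\in\mathbb R^K$ is not. The fixed grid estimators of Bajari, Fox and Ryan (2007), Train (2008) and Fox, Kim, Ryan and Bajari (2011) choose $R$ values of $\beta$ in advance and estimate a probability weight for each. Fox, Kim and Yang (2016), hereafter FKY, give conditions for consistency when the grid becomes dense as the sample grows.

Any one application uses one grid, and the true distribution $F_0$ will rarely lie on it. With unlimited data, the researcher would obtain a pseudo-true distribution $F_R$. How far is $F_R$ from $F_0$?

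One might expect $F_R$ to resemble $F_0$ rounded to the nearest grid point. On an evenly spread grid, rounding has error at most of order $R^{-1/K}$. We show that this expectation is wrong for analytic models whose choice probabilities determine moments stably, a class that includes the logit under conditions given below.

Our main theorem applies whenever $F_0$ has an absolutely continuous component. It says that the Wasserstein distance from $F_R$ to $F_0$ is bounded above and below by multiples of $1/M$, where $M$ is the degree at which the grid stops being able to match the moments of $F_0$. The number $M$ does not involve the model, the explanatory variables or the criterion. Evaluating it gives the following orders, under the conditions in Section 4.

| True distribution | Grid | Bias | Positive weights, $K=1$ |
|---|---|---|---|
| Density bounded above and below on a box | Chebyshev points of that box | $R^{-1/K}$ | $R$ |
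| The same density | Evenly spread | $R^{-1/(2K)}$ | $\sqrt R$ |
| A density plus an isolated atom, at almost any location | Evenly spread | $1/\log R$ | $\log R$ |

No choice of grid improves on the second line for most positions of the box. The logarithmic order is also the worst case over FKY's classes of smooth densities, for every degree of smoothness, when the bound on the derivatives is large enough. By contrast, $R$ freely placed points always have bias at most of order $R^{-1/K}$.

The explanation is that the criterion rewards fitting choice probabilities. Suppose that one feature of $F_0$, such as an edge or an atom, cannot be reproduced with nonnegative weights. The criterion will then accept large distortions elsewhere in return for a tiny gain in fit, and it stops only when enough weights have reached zero.

FKY's Lemma 1 bounds the approximation error for choice probabilities, and their Remark 5 raises the problem of approximating distributions. Their Theorem 6 bounds the error in the CDF from above, in terms of an eigenvalue that is not evaluated. Heiss, Hetzenecker and Osterhaus (2022) document that estimated weights are sparse and relate this to the nonnegative LASSO. We show that sparsity persists without sampling error, and we quantify it. Kong, Osterhaus and Pen (2026) construct confidence intervals for functionals of the pseudo-true distribution. Li, Zhang and Bing (2026) bound the error in choice probabilities for logistic mixtures without a grid. We know of no earlier two-sided bounds on the distance from $F_R$ to $F_0$.

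Two main ideas are borrowed. The first is to count support points as zeros of the analytic function in the first order conditions. Polyanskiy and Wu (2020) do so for univariate nonparametric maximum likelihood, building on Lindsay (1983), and Han, Shen and Wu (2026) treat multivariate Gaussian mixtures. Their counts are in terms of the sample. In our argument, the misfit of the grid controls the zeros. The second idea comes from positive quadrature. Bernstein (1937) and Wilson (1970) studied the square root limit on the degree of such rules on equispaced points. We also adapt arguments that relate degree to mesh size, as in Yudin (1995) and Mhaskar, Narcowich and Ward (2001).

The paper proceeds as follows. Section 2 defines the estimators and their limits. Section 3 states the general results, and Section 4 applies them to particular distributions. Section 5 considers flexible grids and finite samples. Section 6 verifies the assumptions for the logit. All proofs are in the appendices.

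## 2 Estimator

Let $\beta$ lie in a compact box $\mathcal B$, which we rescale to $[-1,1]^K$. Let $\mathcal F$ be the set of distributions on $\mathcal B$. The vector $y=(y_1,\dots,y_J)'$ indicates the outcome, and $E[y\mid x]=P(x,F_0)$ for some $F_0\in\mathcal F$. The population criterion is either

$$Q(F)=E\,\|y-P(x,F)\|^2/J\qquad\text{or}\qquad Q(F)=-E\sum\nolimits_j y_j\log P_j(x,F),$$

where $\|\cdot\|$ is the Euclidean norm. Results hold for both criteria unless we say otherwise.

A grid is a set $\mathcal B_R=\{\beta^1,\dots,\beta^R\}\subset\mathcal B$ with $R\ge3$, and $\mathcal F_R$ is the set of distributions on it. The estimator $\hat F_N$ minimizes the sample analog $\hat Q_N$ over $\mathcal F_R$. Our object of study is

$$F_R=\arg\min_{F\in\mathcal F_R}Q(F).$$

Under Assumption 1 below, this minimizer is unique, because $Q$ is strictly convex in the choice probabilities and these determine $F$. It is the probability limit of $\hat F_N$ for a fixed grid and i.i.d. data. We write $R^+$ for its number of positive weights.

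We use three distances. The Wasserstein distance $W(F,F')$ is the supremum of $\int\varphi\,d(F-F')$ over 1-Lipschitz functions $\varphi$. When $K=1$, it is the area between the two CDFs. We call $W(F_R,F_0)$ the *bias*. The Lévy–Prokhorov metric used by FKY is $d_{\rm LP}$. The distance between choice probabilities is

$$\epsilon(F,F')=\left(E\,\|P(x,F)-P(x,F')\|^2\right)^{1/2}.$$

A grid is *evenly spread*, with integer constant $A$, if it has two properties: every cube in $\mathcal B$ of side $AR^{-1/K}$ contains a grid point, and no cube of side $R^{-1/K}$ contains more than $A$ grid points. Equispaced product grids are evenly spread.

The letters $c$ and $C$ denote positive constants that may change between appearances. They depend only on $K$, $J$ and the constants in the conditions being imposed, and never otherwise on the grid or on $N$. We write $u\asymp v$ when $cv\le u\le Cv$.

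## 3 Bias in Function Space

Our first assumption concerns the model. For a multi-index $\alpha$, let $\beta^\alpha=\prod_k\beta_k^{\alpha_k}$ and $|\alpha|=\sum_k\alpha_k$.

**Assumption 1.** *There are positive constants $\tau,\bar C,\underline c,\kappa$ with the following properties.*

1. *For all $x$ and $j$, the function $g_j(x,\cdot)$ has a holomorphic extension, bounded by $\bar C$, to*
$$\mathcal U=\{z\in\mathbb C^K:|\mathrm{Re}\,z_k|<1+\tau,\ |\mathrm{Im}\,z_k|<\tau\text{ for all }k\}.$$
2. *If the likelihood criterion is used, $g_j(x,\beta)\ge\underline c$ for all $x$, $j$ and $\beta\in\mathcal B$.*
3. *For all $F,F'\in\mathcal F$ and all $\alpha$, $\ \left|\int\beta^\alpha\,d(F-F')\right|\le\bar C^{|\alpha|}\,\epsilon(F,F')^\kappa$.*

Assumption 1.3 is a quantitative form of identification. Our second assumption concerns the true distribution.

**Assumption 2.** *There are $b>0$ and a set $E_0\subseteq\mathcal B$ of volume at least $b$ on which $F_0$ dominates $b$ times Lebesgue measure.*

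Assumption 2 holds for some $b$ exactly when $F_0$ has a nonzero absolutely continuous component.

We say that $F$ and $F'$ *agree to order $m$* if

$$\left|\int\beta^\alpha\,d(F-F')\right|\le e^{-m}\qquad\text{for all }|\alpha|\le m.$$

The *resolution* $M=M(F_0,\mathcal B_R)$ is the smallest integer $m\ge1$ such that no member of $\mathcal F_R$ agrees with $F_0$ to order $m$. By compactness, $M$ is finite unless $F_0\in\mathcal F_R$. Given the moments of $F_0$, it can be computed by linear programming.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then, for every grid, $e^{-CM}\le\epsilon(F_R,F_0)\le Ce^{-cM}$ and*

$$W(F_R,F_0)\asymp\frac1M,\qquad\frac cM\le d_{\rm LP}(F_R,F_0)\le\frac{C\log(2M)}M.$$

The lower bounds hold at each $F_0$ and each grid. The bias always has the order of the reciprocal of the logarithm of the inverse misfit, even when $\mathcal F_R$ contains distributions much closer to $F_0$.

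**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

1. *For every grid, $R^+\ge cM^K$.*
2. *If $K=1$, then $R^+\le CM$ for every grid.*
3. *For evenly spread grids, $R^+\le CMR^{1-1/K}$.*
4. *Let the grid points be drawn independently, from densities bounded by $R^{A'}$ for a constant $A'\ge0$. Then $R^+\le C(M\log R)^K$ with probability at least $1-1/R$.*

See Appendix B for the proofs.

*Remark 1.* Part 4 requires very little randomness. It covers an equispaced grid of cell midpoints in which each point is redrawn uniformly from the cube of side $R^{-10}$ around it. We call this a *perturbed grid*. A perturbed grid is always evenly spread.

*Remark 2.* By Theorem 1 and Assumption 1.3, the error in any fixed moment is $O(e^{-cM})$. Means and fitted choice probabilities can therefore be accurate while the distribution is not.

## 4 Bias Bounds for Particular Distributions

### 4.1 Densities on a Box

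Let $S=\prod_k[\mu_k-\lambda_k,\mu_k+\lambda_k]\subseteq\mathcal B$, with every $\lambda_k>0$. Introduce coordinates $\beta_k=\mu_k+\lambda_kt_k$. On $S$, write $t_k=\cos\omega_k$ with $\omega_k\in[0,\pi]$.

**Assumption 3.** *$F_0$ has a density $f_0$ that vanishes outside $S$. For some $a\ge0$, $f_0\asymp\prod_k(1-t_k^2)^a$ on $S$.*

The case $a=0$ includes uniform and truncated normal distributions. Larger values of $a$ allow the density to meet zero with any given number of continuous derivatives. Assumption 3 implies Assumption 2.

Define the *angular mesh* of the grid by

$$\eta=\max_{\omega\in[0,\pi]^K}\ \min_{\beta^r\in S}\|\omega-\omega(\beta^r)\|_\infty,$$

with $\eta=\pi$ if $S$ contains no grid point.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. Then, for every grid, $M\asymp1/\eta$ and $W(F_R,F_0)\asymp\eta$.*

A gap of length $h$ at an edge of $S$ has angular length of order $\sqrt h$. This produces a square root law.

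**Corollary 1.** *Suppose Assumptions 1 and 3 hold.*

1. *On evenly spread grids, $W(F_R,F_0)\asymp R^{-1/(2K)}$ and $c\sqrt R\le R^+\le CR^{1-1/(2K)}$. In particular, $R^+\asymp\sqrt R$ when $K=1$. On perturbed grids, $R^+\le C\sqrt R\,(\log R)^K$ with probability at least $1-1/R$.*
2. *On the Chebyshev grid of $S$, which is equispaced in $\omega$, $W(F_R,F_0)\asymp R^{-1/K}$ and $R^+\asymp R$.*
3. *Fix any grid. Translate $F_0$ by a vector drawn uniformly from a fixed cube of translations that keep $S$ inside $\mathcal B$. For each $u\in(0,1)$, the bias is at least $c(u/R)^{1/(2K)}$ with probability at least $1-u$.*

The Chebyshev grid thus attains the rounding rate, but it relies on knowing the edges of the support.

*Remark 3.* The uniform distribution on $\mathcal B$ has every degree of smoothness $\bar s$. Yet for $K=1$ its CDF is recovered on an equispaced grid with average error of order $R^{-1/2}$. The term $R^{-\bar s/K}$ in FKY's Theorem 6 should therefore not be read as the order of the bias in the CDF. The eigenvalue factor that multiplies it there is essential.

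### 4.2 Mixed Distributions and Smooth Densities

**Theorem 4.** *Suppose Assumption 1 holds.*

1. *On evenly spread grids, $W(F_R,F_0)\le C/\log R$ for every $F_0\in\mathcal F$.*
2. *Let $F_0=(1-\nu)F_1+\nu\delta_z$, where $0<\nu<1$, $F_1$ satisfies Assumption 2, and $z\in\mathcal B$ lies at distance at least $d_0\in(0,1/2]$ from the support of $F_1$. If $z$ is at distance at least $\rho\in(0,d_0]$ from the grid, then*
$$W(F_R,F_0)\ge c/\log(1/\rho).$$
*Consequently, fix any sequence of grids of increasing sizes. For almost every $z$ outside the support of $F_1$, we have $W(F_R,F_0)\ge c/\log R$ for all large $R$.*
3. *For every integer $\bar s$ there are $C_{\bar s},c_{\bar s}>0$ with the following property. For every grid, some $F_0$ has a smooth density whose derivatives up to order $\bar s$ are bounded by $C_{\bar s}$, and satisfies $W(F_R,F_0)\ge c_{\bar s}/\log R$.*

*The lower bounds also hold for $d_{\rm LP}$.*

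See Appendix C for the proofs of the results in this section.

*Remark 4.* The first bound in part 2 depends on the grid only through its distance from the atom. It continues to hold however many points are added in the support of $F_1$.

## 5 Extensions

### 5.1 Flexible Grids and Interpolation

FKY report that a flexible grid is more accurate than a fixed grid in their Monte Carlo study. The next result gives a population counterpart to that finding.

**Proposition 1.** *Suppose Assumption 1 holds, and let $F_0\in\mathcal F$. Then $W(F,F_0)\le CR^{-1/K}$ in each of the following cases.*

1. *$F$ minimizes $Q$ over the distributions with at most $R$ support points.*
2. *$F$ minimizes the population least squares criterion over $\mathcal F$, after $g(x,\cdot)$ is replaced by its tensor product polynomial interpolant at the $R=n^K$ Chebyshev points of $\mathcal B$.*

Thus order $\delta^{-K}$ flexible points suffice for bias $\delta$. An evenly spread fixed grid needs order $\delta^{-2K}$ points under Assumption 3, and at least $e^{c/\delta}$ points in the worst case.

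In part 2, the structural model is still solved at only $R$ predetermined points. Fitted probabilities still have the form $\sum_r\theta^rg(x,\beta^r)$, but the $\theta^r$ are integrals of Lagrange polynomials and may be negative. The loss found in Section 4 is therefore not a necessary price of solving the model only $R$ times.

### 5.2 Finite Samples

The same bounds describe the estimator itself when grid error dominates sampling error.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and the data are i.i.d. There is $c_*>0$ such that, with probability approaching one, the following statements hold for all grids and all sample minimizers.*

1. *$W(\hat F_N,F_0)\le C/\min\{M,\log N\}$.*
2. *If $M\le c_*\log N$, the conclusions of Theorems 1 and 2 hold with $\hat F_N$ in place of $F_R$.*

The condition in part 2 holds for $R\le c(\log N)^{2K}$ in Corollary 1.1. It holds for large $R\le N^c$ at the almost every atom location of Theorem 4.2. See Appendix D for the proofs.

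## 6 Discussion of Examples

**Example 1 (logit).** Let $x_1=0$, $x=(x_2,\dots,x_J)\in\mathbb R^{(J-1)K}$ and

$$g_j(x,\beta)=\frac{\exp(x_j'\beta)}{1+\sum_{l=2}^J\exp(x_l'\beta)}.$$

Here $\beta$ ranges over any compact box, before rescaling.

**Proposition 2.** *Suppose $x$ is bounded and its distribution has a nonzero absolutely continuous component. Suppose also that either $J\ge3$, or $J=2$ and $\beta_1>0$ throughout the box. Then the logit satisfies Assumption 1.*

The proof, in Appendix E, makes quantitative the argument of Fox, Kim, Ryan and Bajari (2012), who recover moments from derivatives at $x=0$.

FKY's Examples 2 and 3 involve indicator functions and violate Assumption 1.1, so our results do not cover them. We have not verified Assumption 1 for dynamic programming models.

## 7 Conclusion

We have found the order of the bias of fixed grid estimators in analytic models with stably identified moments, when the true distribution has an absolutely continuous component. The bias is determined by how many moments nonnegative weights on the grid can reproduce. Edges and isolated atoms limit that number, and smoothness of the density does not remove the limit. Our results concern orders of magnitude, and we do not compute the constants. For unperturbed equispaced grids with $K\ge2$, the exact order of the number of positive weights remains open.

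## A Preliminary Results

### A.1 Polynomials and Moments

Degree means total degree. We use three classical facts (Timan 1963), for $n\ge1$.

- **(P1)** A polynomial of degree $n$ that is bounded by one on a real box is bounded by $C^n$ on any fixed bounded subset of $\mathbb C^K$.
- **(P2)** A holomorphic function bounded by one on $\mathcal U$ is, on $\mathcal B$, within $Ce^{-cn}$ of a polynomial of degree at most $n$.
- **(P3)** A 1-Lipschitz function on $\mathcal B$ is within $C/n$ of a polynomial of degree at most $n$.

By (P1) and Cauchy's estimates for the coefficients, a polynomial $p$ of degree at most $n$ satisfies

$$\left|\int p\,d(F-F')\right|\le C_0^n\,\sup_{\mathcal B}|p|\ \max_{|\alpha|\le n}\left|\int\beta^\alpha d(F-F')\right|.\tag{2}$$

The next lemma collects moment comparisons of a standard kind; compare Kong and Valiant (2017).

**Lemma 1.** *Suppose Assumption 1 holds. If $F$ and $F'$ agree to order $m\ge0$, then*

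$$\sup_x\|P(x,F)-P(x,F')\|\le Ce^{-cm},\qquad W(F,F')\le\frac C{m+1},\qquad d_{\rm LP}(F,F')\le\frac{C\log(m+2)}{m+1}.$$

*Conversely, there is $C_1$ such that $\epsilon(F,F')\le e^{-C_1m}$ implies agreement to order $m$.*

*Proof.* The converse follows from Assumption 1.3. For the other claims, we may take $m$ large. Choose an integer $n\asymp m$ with $n\le m$ and $C_0^n\le e^{m/2}$. Approximating $g_j(x,\cdot)$ by (P2) and applying (2) gives the first bound. Approximating a 1-Lipschitz function that vanishes at the origin by (P3) gives the second.

For $\|\xi\|_1\le m/8$, Taylor's formula shows that the characteristic functions of $F$ and $F'$ at $\xi$ differ by at most

$$e^{-m}e^{\|\xi\|_1}+2\|\xi\|_1^{m+1}/(m+1)!\le3e^{-m/2}.$$

Convolve both distributions with $N(0,\sigma^2I)$, where $\sigma=C'\sqrt{\log m}/m$. By Fourier inversion, the resulting densities differ by at most

$$Cm^Ke^{-m/2}+C\sigma^{-K}e^{-c\sigma^2m^2}.$$

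This is at most $C/m$ when $C'$ is large. Each convolution puts mass at most $C/m$ outside $[-2,2]^K$. Their total variation distance, and hence their Lévy–Prokhorov distance, is therefore at most $C/m$.

Finally, the normal vector has norm above $C\sigma\sqrt{\log m}$ with probability at most $1/m$. Convolution thus moves each distribution by at most $C\log m/m$ in $d_{\rm LP}$. □

### A.2 Zeros of Analytic Functions

We use three results from complex analysis. In the first two, the constants depend only on the sets involved.

- **(H1)** Let $V$ be a product of open rectangles in $\mathbb C$. Let $E\subset V$ be a nondegenerate real box and $V'\subset V$ a compact set. There is $\kappa'>0$ such that $\sup_{V'}|h|\le(\sup_E|h|)^{\kappa'}$ for all holomorphic $h$ on $V$ with $|h|\le1$. This is the two-constants theorem (Ransford 1995), applied one coordinate at a time.
- **(H2)** Let $V\subset\mathbb C$ be an open rectangle and $V'\subset V$ a compact set. Let $h$ be holomorphic on $V$, with $|h|\le1$ and $\sup_{V'}|h|\ge e^{-L}$ for some $L\ge1$. Then $h$ has at most $CL$ zeros in $V'$, counted with multiplicity. For $u>0$, the set $\{t\in V'\cap\mathbb R:|h(t)|\le e^{-uL}\}$ has length at most $Ce^{-cu}$. These are Jensen's and Cartan's estimates (Levin 1996), after a conformal map to the disc.
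- **(H3)** If $h\not\equiv0$ is holomorphic on a domain in $\mathbb C^K$, the distributional Laplacian of $\log|h|$ is a positive measure. It gives mass at least $cs^{2K-2}$ to any ball of radius $s$ in the domain that is centered at a zero of $h$, where $c$ depends only on $K$. This is Lelong's inequality (Demailly 2012, Chapter III).

For $L\ge1$, let $\mathcal A(L)$ be the class of holomorphic functions $D$ on $\mathcal U$ with $|D|\le1$ and $\sup_{\mathcal B}|D|\ge e^{-L}$. Part (i) of the next lemma is a standard inequality of Remez type. Part (ii) bounds a real zero set by complexification, in the manner of Donnelly and Fefferman (1988).

**Lemma 2.** *Let $D\in\mathcal A(L)$, and let $Z$ be its zero set in $\mathcal B$.*

*(i) For $u>0$, $\ \mathrm{vol}\{\beta\in\mathcal B:|D(\beta)|\le e^{-uL}\}\le Ce^{-cu}$.*

*(ii) For $0<\delta\le1$, any $\delta$-separated subset of $Z$ has at most $CL\delta^{1-K}$ points. The $\delta$-neighborhood of $Z$ has volume at most $CL\delta$.*

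*Proof.* (i) Let $\beta^0$ maximize $|D|$ on $\mathcal B$. For each boundary point $\beta$, the function $\zeta\mapsto D(\beta^0+\zeta(\beta-\beta^0))$ is holomorphic on a fixed rectangle around $[0,1]$. Apply (H2), and integrate in polar coordinates centered at $\beta^0$. The same proof works for any real box inside a product of open rectangles.

(ii) For $K=1$, use (H2). Otherwise we may assume $\delta\le\tau/4$, since the count is bounded for larger $\delta$. Put $\mathcal B'=[-1-\tau/4,1+\tau/4]^K$.

For real $v$ with $\|v\|_\infty\le\tau/4$, the function $D(\cdot+iv)$ is bounded by one on the set where $|\mathrm{Re}\,z_k|<1+\tau$ and $|\mathrm{Im}\,z_k|<3\tau/4$ for all $k$. Its modulus at $\beta^0-iv$ is at least $e^{-L}$. By (H1), its supremum on $\mathcal B'$ is at least $e^{-CL}$. Integrating the bound in (i) over $u$ gives, uniformly in $v$,

$$\int_{\mathcal B'}\log\frac1{|D(\beta+iv)|}\,d\beta\le CL.\tag{3}$$

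Let $T=\{z:\mathrm{Re}\,z\in\mathcal B',\ \|\mathrm{Im}\,z\|_\infty\le\delta\}$. Fix $k$ and write $z=(\zeta,w)$, where $\zeta$ is the $k$th coordinate. Let $n_k(w)$ count the zeros of $D(\cdot,w)$ with $(\zeta,w)\in T$. By (H2), for every $t\in[-1,1]$,

$$n_k(w)\le C\left(1+\log\frac1{|D(t,w)|}\right).$$

Average over $t$, integrate over $\mathrm{Re}\,w$ using (3), and then integrate over $\mathrm{Im}\,w\in[-\delta,\delta]^{K-1}$. This gives $\int n_k(w)\,dw\le CL\delta^{K-1}$.

The Laplacian on $\mathbb C^K$ is the sum of the Laplacians in the $K$ complex coordinates. In one variable, the Laplacian of $\log|h|$ is $2\pi$ times the counting measure of the zeros. By Fubini's theorem, the Laplacian of $\log|D|$ therefore gives $T$ the mass

$$2\pi\sum_k\int n_k(w)\,dw\le CL\delta^{K-1}.$$

Open balls of radius $\delta/2$ around $\delta$-separated points of $Z$ are disjoint and lie in $T$. By (H3), each has mass at least $c\delta^{2K-2}$. This proves the count. The volume bound follows because balls of radius $2\delta$ around a maximal $\delta$-separated subset cover the neighborhood. □

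## B Proofs of the General Results

### B.1 Proof of Theorem 1

Write $\Delta(F)=Q(F)-Q(F_0)$. For least squares, $\Delta(F)=\epsilon(F,F_0)^2/J$. For the likelihood, Pinsker's inequality and the chi-square bound, with Assumption 1.2, give $\Delta(F)\asymp\epsilon(F,F_0)^2$.

Fix $c',C'>0$ and let $t\ge1$. If $\Delta(F)\le C'e^{-c't}$, the converse in Lemma 1 gives agreement with $F_0$ to an order $m$ with $m+1\asymp t$. Hence

$$\Delta(F)\le C'e^{-c't}\quad\Longrightarrow\quad W(F,F_0)\le\frac Ct,\qquad d_{\rm LP}(F,F_0)\le\frac{C\log(2t)}t.\tag{4}$$

Some member of $\mathcal F_R$ agrees with $F_0$ to order $M-1$, and none agrees to order $M$. The two directions of Lemma 1 therefore give

$$e^{-C_2M}\le\Delta(F_R)\le Ce^{-cM}.\tag{5}$$

This proves the bounds on $\epsilon$. Together with (4), it proves the upper bounds on both other distances.

For the lower bounds, define, for the two criteria respectively,

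$$D(\beta)=\frac2JE\Big[\big(P(x,F_R)-y\big)'\big(g(x,\beta)-P(x,F_R)\big)\Big],\qquad D(\beta)=1-E\sum_j\frac{y_jg_j(x,\beta)}{P_j(x,F_R)}.$$

By Assumption 1, $D$ is holomorphic on $\mathcal U$ and bounded there by a constant $C_3$. For any $F\in\mathcal F$, the derivative of $Q((1-t)F_R+tF)$ at $t=0$ is $\int D\,dF$.

Optimality gives $D\ge0$ on the grid. Since $\int D\,dF_R=0$, the function $D$ vanishes on the support $\Sigma$ of $F_R$.

Now take the direction $F=F_0$. Convexity of $Q$ and (5) give

$$\sup_{\mathcal B}|D|\ge-\int D\,dF_0\ge Q(F_R)-Q(F_0)\ge e^{-C_2M}.\tag{6}$$

Thus $D/C_3\in\mathcal A(CM)$. By Lemma 2(ii), there is $\delta=c/M$ such that the $\delta$-neighborhood $\Sigma^\delta$ has volume at most $b/2$. Assumption 2 then gives $F_0(\mathcal B\setminus\Sigma^\delta)\ge b^2/2$.

The test function $\mathrm{dist}(\cdot,\Sigma)$ shows that $W(F_R,F_0)\ge\delta b^2/2$. Since $F_R(\Sigma)=1$, we also have $d_{\rm LP}(F_R,F_0)\ge\min\{\delta,b^2/2\}$. □

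### B.2 Proof of Theorem 2

For $\delta=c(R^+)^{-1/K}$, the volume of $\Sigma^\delta$ is at most $b/2$. The preceding argument gives $W(F_R,F_0)\ge c(R^+)^{-1/K}$. Part 1 follows from $W(F_R,F_0)\le C/M$.

Part 2 follows from Lemma 2(ii) by letting $\delta\to0$. For part 3, apply that lemma with $\delta=R^{-1/K}$ to a maximal $\delta$-separated subset of $\Sigma$. Each ball of radius $\delta$ contains at most $C$ grid points.

For part 4, we use a compression argument in the style of Littlestone and Warmuth (1986). Let $v_n(\beta)$ be the vector of the $d_n=\binom{n+K}K$ monomials of degree at most $n$. For $I\subseteq\{1,\dots,R\}$ with $1\le|I|\le d_n$, put

$$Z_{n,I}=\Big\{\beta\in\mathcal B:v_n(\beta)=\sum_{r\in I}a_rv_n(\beta^r)\text{ for some }a_r\in[-1,1]\Big\}.$$

This set depends only on the points indexed by $I$. Call $(n,I)$ *bad* if $Z_{n,I}$ has volume at most $R^{-A'-4}$ and contains at least $d_n$ of the other grid points.

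Conditioning on the points indexed by $I$ shows that $(n,I)$ is bad with probability at most $R^{d_n}R^{-4d_n}$. There are at most $R^{d_n}$ choices of $I$. Some pair is therefore bad with probability at most $\sum_{n\ge1}R^{-2d_n}\le1/R$.

Suppose no pair is bad. Take any $L\ge1$ and any $D\in\mathcal A(L)$ that vanishes at some grid point. By Lemma 2(i), we can choose $u=C\log R$ so that $\{|D|\le e^{-uL}\}$ has volume at most $R^{-A'-4}$. By (P2), we can choose $n\le CuL$ and a polynomial $p$ of degree at most $n$ such that

$$e_n:=\sup_{\mathcal B}|D-p|\le e^{-uL}/(d_n+1).$$

Consider the vectors $v_n(\beta^r)$ at the grid points where $D$ vanishes. Select from them a basis of their span that has maximal volume, and let $I$ index it. By Cramer's rule, all these grid points lie in $Z_{n,I}$.

Since $|p(\beta^r)|\le e_n$ for $r\in I$, we have $|D|\le(d_n+1)e_n\le e^{-uL}$ on $Z_{n,I}$. This set thus has volume at most $R^{-A'-4}$. Because $(n,I)$ is not bad, $D$ vanishes at no more than $2d_n\le C(L\log R)^K$ grid points. Apply this conclusion to the function $D/C_3$ of Section B.1. □

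## C Proofs for Particular Distributions

We bound $M$ from above by finding a polynomial that is nonnegative on the grid and has a negative mean under $F_0$.

**Lemma 3.** *Let $n\ge1$. Suppose $p$ has degree at most $n$, is nonnegative on the grid, and satisfies $\sup_{\mathcal B}|p|\le e^n$ and $\int p\,dF_0\le-e^{-n}$. Then $M\le Cn$.*

*Proof.* Every $F\in\mathcal F_R$ has $\int p\,d(F-F_0)\ge e^{-n}$. By (2), some moment of degree at most $n$ differs by at least $e^{-Cn}$. This excludes agreement to any order above $\max\{C,1\}\,n$. □

### C.1 Proof of Theorem 3

In the coordinates $\omega$, the density of $F_0$ is comparable to $\prod_kw(\omega_k)$, where $w(\omega)=|\sin\omega|^{2a+1}$. By Theorem 1, it suffices to prove $M\asymp1/\eta$.

*Lower bound on $M$.* The weight $w$ is doubling. The weighted Bernstein inequality of Mastroianni and Totik (2000) states that

$$\int_{-\pi}^\pi|T'|\,w\le Cm\int_{-\pi}^\pi|T|\,w\tag{7}$$

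for all trigonometric polynomials $T$ of degree at most $m$.

Let $m\ge1$ with $m\eta$ sufficiently small. We claim that some member of $\mathcal F_R$ matches the moments of $F_0$ up to degree $m$ exactly. If not, a separating hyperplane gives a polynomial $p$ of degree at most $m$ with $p\ge0$ on the grid and $\int p\,dF_0<0$.

Put $T(\omega)=p(\beta(\omega))$, which is even in each coordinate. Every $\omega\in[0,\pi]^K$ is within $\eta$ of a point where $T\ge0$. Taylor's formula therefore bounds the negative part of $T$:

$$T_-(\omega)\le\sum_{\alpha\ne0}\frac{\eta^{|\alpha|}}{\alpha!}\,|\partial^\alpha T(\omega)|.$$

Integrating, and applying (7) repeatedly in each coordinate, gives

$$\int p_-\,dF_0\le C\big(e^{Cm\eta}-1\big)\int|p|\,dF_0\le\frac12\int|p|\,dF_0.$$

Since $p=|p|-2p_-$, this implies $\int p\,dF_0\ge0$, a contradiction. Hence $M\ge c/\eta$.

*Upper bound on $M$.* By the definition of $\eta$, some open cube of side $\eta$ in $[0,\pi]^K$ contains no point $\omega(\beta^r)$. Let $\omega^*$ be its center, and put

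$$z_k=\cos\omega_k^*,\qquad\sigma_k=\sin\omega_k^*\ge\eta/\pi,\qquad\rho_k=\eta\sigma_k/8.$$

By concavity, $\sin\omega\ge\sigma_k/2$ when $|\omega-\omega_k^*|\le\eta/4$. The image of the cube thus contains the box $\{t:|t_k-z_k|<\rho_k\text{ for all }k\}$. It follows that

$$H(t)=\sum_k(t_k-z_k)^2/\rho_k^2-1$$

is nonnegative at every grid point, including those outside $S$.

Fix an integer $\ell$ with $4\ell>2a+6$, and take an integer $m\ge4/\eta$. Define polynomials $q_k$ of degree at most $\ell m$ by

$$q_k(\cos\omega)=\phi(\omega-\omega_k^*)+\phi(\omega+\omega_k^*),\qquad\phi(u)=\left(\frac{\sin(mu/2)}{m\sin(u/2)}\right)^{2\ell}.$$

For $\omega\in[0,\pi]$, put $s=1+m|\omega-\omega_k^*|$. The distance from $\omega+\omega_k^*$ to $2\pi\mathbb Z$ is at least $|\omega-\omega_k^*|$, and $1/m\le\sigma_k$. Therefore

$$0\le q_k\le Cs^{-2\ell},\qquad\sin\omega\le\sigma_ks,\qquad|\cos\omega-z_k|\le\sigma_ks^2/m.$$

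When $|\omega-\omega_k^*|\le1/m$, we also have $q_k\ge c$ and $\sin\omega\ge\sigma_k/2$. These bounds give

$$\int_0^\pi q_k^2\,w\ge\frac{c\,\sigma_k^{2a+1}}m,\qquad\int_0^\pi(\cos\omega-z_k)^2q_k^2\,w\le\frac{C\sigma_k^2}{m^2}\cdot\frac{\sigma_k^{2a+1}}m.$$

With $q=\prod_kq_k(t_k)$, it follows that

$$\int Hq^2\,dF_0\le\left(\frac C{(m\eta)^2}-1\right)\int q^2\,dF_0.$$

Take $m=\lceil C'/\eta\rceil$ with $C'$ large. The right side is then at most $-cm^{-K(2a+2)}$. The polynomial $Hq^2$ has degree at most $Cm$. It is bounded by $Cm^4$ on $S$, and hence by $e^{Cm}$ on $\mathcal B$, by (P1). Lemma 3 gives $M\le C/\eta$. □

The constants in this proof do not depend on the position of $S$ within $\mathcal B$.

### C.2 Proof of Corollary 1

Consider an evenly spread grid. For large $R$, each point of $S$ lies in a cube within $S$ of side $AR^{-1/K}$. Since $\arccos$ is Hölder continuous with exponent $1/2$, we get $\eta\le CR^{-1/(2K)}$. For bounded $R$, this follows from $\eta\le\pi$.

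Conversely, the angular cube $[0,R^{-1/(2K)}]^K$ maps into a cube of side $R^{-1/K}$, which contains at most $A$ grid points. Divide the angular cube into $(A+1)^K$ equal subcubes. One of them has no grid point in its interior, so $\eta\ge cR^{-1/(2K)}$.

On the Chebyshev grid, $\eta\asymp R^{-1/K}$. Parts 1 and 2 now follow from Theorems 2 and 3.

For part 3, a given vertex of the translated box is within $\rho$ of the grid with probability at most $CR\rho^K$. Otherwise $\eta\ge c\sqrt\rho$. Take $\rho=c(u/R)^{1/K}$ and apply Theorem 3. □

### C.3 Proof of Theorem 4

By Cauchy's estimates, $g$ is Lipschitz in $\beta$, uniformly in $x$. Rounding $F_0$ to an evenly spread grid thus shows that $\Delta(F_R)\le CR^{-2/K}$. Part 1 follows from (4) with $t=\log R$.

The other parts use one construction. Let $z\in\mathcal B$ be at distance at least $\rho$ from the grid, where $0<\rho\le d_0\le1/2$. Suppose $F_0$ puts mass $\nu$ within distance $\rho/2$ of $z$, and all its other mass at distance at least $d_0$. The polynomial

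$$p(\beta)=\big(\|\beta-z\|^2-\rho^2\big)\left(1-\frac{\|\beta-z\|^2}{4K}\right)^n$$

is nonnegative on the grid and bounded by $4K$ on $\mathcal B$. Also,

$$\int p\,dF_0\le-\frac34\nu\rho^2\left(1-\frac{d_0^2}{16K}\right)^n+4K\left(1-\frac{d_0^2}{4K}\right)^n.$$

Take $n=\lceil C\log(1/(\nu\rho))\rceil$, with $C$ large depending only on $K$ and $d_0$. The second term is then at most half the absolute value of the first, so $\int p\,dF_0\le-e^{-Cn}$. Lemma 3 gives

$$M\le C\log\frac1{\nu\rho}.\tag{8}$$

The first claim of part 2 follows from (8) and Theorem 1. For the second claim, the set of points within $R^{-3}$ of a grid has volume at most $CR^{1-3K}$, which is summable in $R$. By the Borel–Cantelli lemma, almost every $z$ permits $\rho=R^{-3}$ for all large $R$.

For part 3, fix a smooth density $f_1$ supported in $\mathcal B\cap\{\beta_1\le-1/2\}$. Also fix a smooth density $\chi$ supported in the ball of radius $1/2$ around the origin. A comparison of volumes gives a point $z\in[0,1/2]^K$ at distance at least $\rho=cR^{-1/K}\le1/2$ from the grid. Put $\nu=\rho^{\bar s+K}$ and

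$$f_0(\beta)=(1-\nu)f_1(\beta)+\nu\rho^{-K}\chi\big((\beta-z)/\rho\big).$$

The derivatives of $f_0$ up to order $\bar s$ are bounded independently of the grid. Since $\nu\le1/2$, Assumption 2 holds with a fixed $b$. Inequality (8), with $d_0=1/2$, gives $M\le C\log R$. Theorem 1 completes the proof. □

## D Proofs for the Extensions

### D.1 Proof of Proposition 1

By Carathéodory's theorem, some distribution with at most $\binom{m+K}K$ support points has the same moments as $F_0$ up to degree $m$. Choose the largest $m$ for which this number is at most $R$. Lemma 1 then gives $\Delta(F)\le C\exp(-cR^{1/K})$ in part 1.

In part 2, the interpolation error is at most $Ce^{-cn}$, by (P2) and the logarithmic growth of the Lebesgue constant of Chebyshev interpolation in each coordinate. The criterion therefore changes by at most $Ce^{-cn}$, uniformly over $\mathcal F$. Again $\Delta(F)\le C\exp(-cR^{1/K})$. In both cases, apply (4). □

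### D.2 Proof of Theorem 5

Take $m=\lceil C\log N\rceil$ with $C$ large. Rounding the moments of degree at most $m$ partitions $\mathcal F$ into at most $\exp(C(\log N)^{K+1})$ classes whose members agree to order $m$. By Lemma 1, $Q$ and $\hat Q_N$ each vary by at most $1/N$ within a class.

The losses are bounded. Hoeffding's inequality and a union bound over the classes therefore give, with probability approaching one,

$$\sup_{F\in\mathcal F}|\hat Q_N(F)-Q(F)|\le N^{-1/3}.$$

On this event, $\Delta(F_R)\le\Delta(\hat F_N)\le\Delta(F_R)+2N^{-1/3}$ for every grid. Part 1 follows from (4) and (5).

Now let $M\le(\log N)/(4C_2)$, with $N$ large. Then (5) holds for $\hat F_N$, and

$$\hat Q_N(\hat F_N)-\hat Q_N(F_0)\ge e^{-C_2M}-2N^{-1/3}\ge\tfrac12e^{-C_2M}.$$

Define $D$ as in Section B.1, using sample averages and $\hat F_N$. It is holomorphic, is bounded by $C_3$, and vanishes on the support of $\hat F_N$. The last display replaces (6), so $D/C_3\in\mathcal A(CM)$. The remaining arguments of Appendix B use only these facts. □

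## E Proof of Proposition 2

Assumption 1 is preserved, with new constants, by rescaling the box. We therefore work in the original coordinates.

If $|\mathrm{Im}\,x_l'\beta|\le\pi/3$ for all $l$, the real part of the logit denominator is at least half the sum of the moduli of its terms. Hence $|g_j|\le2$. Since $x$ is bounded, this proves Assumption 1.1. Assumption 1.2 also follows from boundedness.

For Assumption 1.3, write $h(x)=P_1(x,F)-P_1(x,F')$, $\epsilon=\epsilon(F,F')$ and $m_\alpha=\int\beta^\alpha d(F-F')$.

*Step 1: a bound near $x=0$.* Let $\mathcal X'$ be a box containing the origin and the support of $x$. By the preceding bound, $h$ is holomorphic and $|h|\le4$ on a fixed product of rectangles around $\mathcal X'$.

If $h\not\equiv0$, apply Lemma 2(i) to $h/4$ on $\mathcal X'$, with $L=1+\log(4/\sup_{\mathcal X'}|h|)$. The distribution of $x$ dominates a positive multiple of Lebesgue measure on some set of positive volume. For a large fixed $u$, we have $|h|\ge e^{-uL}$ on at least half of that set. Thus $\epsilon\ge c(\sup_{\mathcal X'}|h|)^u$. By (H1), there is $\kappa>0$ such that

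$$|h|\le C\epsilon^\kappa\quad\text{on a fixed complex polydisc around }0.\tag{9}$$

This also holds if $h\equiv0$.

*Step 2: Taylor coefficients.* Write $\psi(s)=1/(J-1+e^s)=\sum_n\psi_ns^n$. We claim that

$$|\psi_{n-1}|+|\psi_n|\ge c^n\qquad(n\ge1).\tag{10}$$

The poles of $\psi$ nearest the origin are $\log(J-1)\pm i\pi=s_0e^{\pm i\vartheta}$, where $s_0>0$ and $0<\vartheta\le\pi/2$. They are simple, with residue $-1/(J-1)$. Hence

$$\psi_n=\frac2{J-1}\,s_0^{-n-1}\big(\cos((n+1)\vartheta)+o(1)\big).$$

Since $|\cos n\vartheta|+|\cos(n+1)\vartheta|\ge\sin\vartheta$, (10) holds for large $n$.

It remains to show that consecutive coefficients never both vanish. We have $\psi^{(n)}=p_n(\psi)$, where $p_0(v)=v$ and

$$p_{n+1}(v)=v\big((J-1)v-1\big)\,p_n'(v).$$

By Rolle's theorem and induction, all $n+1$ roots of $p_n$ are simple and lie in $[0,1/(J-1)]$. The value $\psi(0)=1/J$ is interior to this interval. If it were a root of both $p_{n-1}$ and $p_n$, it would be a double root of $p_{n-1}$. This proves (10).

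*Step 3: $J\ge3$.* Set $x_2=\xi$, $x_3=\lambda\xi$ and all other $x_l=0$, and put $s=\xi'\beta$. At $\lambda=0$,

$$g_1=\psi(s),\qquad\partial_\lambda g_1=-s\psi(s)^2=-\frac{s\big(\psi(s)+\psi'(s)\big)}{J-1}.$$

For $|\alpha|=n\ge1$, the coefficients of $\xi^\alpha$ and $\lambda\xi^\alpha$ in $h$ are therefore

$$\frac{n!}{\alpha!}\,\psi_n\,m_\alpha\qquad\text{and}\qquad-\frac{n!}{\alpha!}\,\frac{\psi_{n-1}+n\psi_n}{J-1}\,m_\alpha.$$

By (9) and Cauchy's estimates, both have modulus at most $C^n\epsilon^\kappa$. With (10), this gives $|m_\alpha|\le C^n\epsilon^\kappa$.

*Step 4: $J=2$.* The function $\psi-1/2$ is odd, so (10) gives $|\psi_n|\ge c^{n+1}$ for odd $n$. With $x_2=\xi$, the coefficient of $\xi^\alpha$ then yields the required bound for odd $|\alpha|$.

For even $|\alpha|$, write $\beta^\alpha=\beta^\alpha\beta_1(\beta_1^2)^{-1/2}$. By (P1) and (P2), the last factor is within $Ce^{-cn}$ of a polynomial of degree $n$ in $\beta_1^2$ whose coefficients have absolute sum at most $C^n$. Substituting this polynomial leaves only monomials of odd degree. Hence, for every $n\ge1$,

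$$|m_\alpha|\le C^{|\alpha|}\big(C^n\epsilon^\kappa+e^{-cn}\big).$$

For small $\epsilon>0$, take $n$ to be a small multiple of $\log(1/\epsilon)$. This gives Assumption 1.3 with a smaller exponent. For $\epsilon=0$, let $n\to\infty$. For $\epsilon$ bounded away from zero, the assumption follows from boundedness of the box. □
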